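# LEARNING LOCALLY TESTABLE LANGUAGES IN TIME POLYNOMIAL IN THEIR SMALLEST GRAMMAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language is k-Testable (in the non-strict sense) if membership of a string depends only on its prefix and suffix of length k−1 and on its set of segments of length k. García, Vidal and Oncina asked in 1990 whether a grammar or automaton for the smallest k-Testable language containing a positive sample can be obtained efficiently. We show that it can, whenever a small one exists. An algorithm is given which builds an unambiguous finite automaton for this language in time polynomial in the size n of the sample and the size g of the smallest *context-free grammar* of the language. Neither k nor the alphabet is fixed. The minimal deterministic automaton can be built in time polynomial in n and its own size. The dependence on g cannot be removed, since one binary string can force g = 2^{Ω(n)}. Used incrementally, the algorithm identifies every k-Testable language in the limit, at a cost polynomial in the length of the examples and in a cost that no learner can avoid on that language. The same algorithmic results are proved for k-Piecewise Testable languages.

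## 1. INTRODUCTION.

Positive examples do not suffice to identify the regular languages in the limit [8]. Work on learning from such data has therefore centred on subclasses, guided by Angluin's characterization [1]. One of the most widely used is that of the k-Testable Languages in the Strict Sense. For this class, García, Vidal and Oncina [7] gave a fast algorithm that turns a sample into an automaton for the smallest language containing it.

Our subject is the full class of **k-Testable Languages** (k-TL's). A strict language can only forbid segments, while a k-TL can impose any Boolean condition on their presence. The smallest k-TL containing a sample is easily specified by listing the "test vectors" of the sample strings. The paper [7] ends by asking whether this list can be efficiently converted into a grammar or an automaton. The obvious automaton remembers the set of segments read so far, and it can be exponentially large even when a small automaton exists (Example 1).

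We answer the question for each individual sample. To a sample of size n we attach a number w, its **width**, which is computable in polynomial time. If g is the size of the smallest context-free grammar of the language to be inferred, then

$$\Omega(2^{w/5}/n^{5})\;\le\; g\;\le\; O(n^{3}\,2^{w}).\tag{1.1}$$

The upper bound is achieved by an unambiguous finite automaton that can be written down directly. Thus inference takes time polynomial in n and g, and no method producing context-free grammars, pushdown automata, finite automata or regular expressions can be more than polynomially better on any family of samples.

## 2. K-TESTABLE SETS AND THEIR DESCRIPTIONS.

Let k ≥ 1. The **k-test vector** of a string x is (pre(x), suf(x), seg(x)). Here pre(x) and suf(x) are the prefix and suffix of length k−1, both equal to x if |x| < k, and seg(x) is the set of segments (contiguous substrings) of length k. The **class** [x] consists of the strings with the same vector as x. In particular, [x] = {x} if |x| < k.

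A k-TL is a union of classes. The smallest k-TL containing a finite nonempty sample R is therefore

$$L_k(R)=\bigcup_{x\in R}[x].$$

The size of R is n = Σ_{x∈R}(|x|+1). Values of k above n give the same language as k = n, so we assume k ≤ n. All polynomials and implied constants below are independent of k and of the alphabet.

The size of a finite automaton is its number of states plus transitions. Deterministic automata (DFA's) may be partial, and nondeterministic ones may have several initial states. An automaton is **unambiguous** if no string has two accepting runs.

The size of a context-free grammar is the total number of symbols on both sides of its productions, and g(L) is the least size of a grammar for L. An automaton of size N gives a right-linear grammar of size O(N). Regular expressions and pushdown automata also convert to grammars with polynomial growth. A bound polynomial in g(L) is thus polynomial in the size of the best description of L in any of these formalisms.

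## 3. THE WIDTH OF A POSITIVE SAMPLE.

Let |x| ≥ k. The directed multigraph G(x) has as vertices the segments of x of length k−1. Each a₁…a_k ∈ seg(x) is an edge from a₁…a_{k−1} to a₂…a_k, labelled a_k. Edges leaving the same vertex have different labels.

A walk from pre(x) **spells** the string formed by pre(x) followed by the labels of the walk. The class [x] is the set of strings spelled by the walks from pre(x) to suf(x) that traverse every edge.

The walk of x traverses every edge, and no walk returns to a strongly connected component after leaving it. Hence the components of G(x) form a chain, with exactly one edge, called a **link**, from each component to the next, and no other edges between components. Each component C has an **entry** s, which is the head of the incoming link or pre(x). It also has an **exit** t, which is the tail of the outgoing link or suf(x).

Fix C, s and t. We use the following terms.

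- A **junction** is s, t, or a vertex whose in-degree or out-degree in C is different from 1.
- A **thread** is a walk of positive length in C from a junction to a junction, with no junction in its interior. The threads partition the edges of C, and any walk between junctions is a concatenation of threads.
- The **skeleton** Ĉ is the multigraph whose vertices are the junctions and whose edges are the threads. It is strongly connected, and each junction has the same degrees in Ĉ as in C.
- A thread is **optional** if Ĉ remains strongly connected when that edge is deleted.

The **width** w(x) is the largest number of optional threads in one component of G(x), with w(x) = 0 if |x| < k. The width of R is the largest width of its strings. It can be computed in polynomial time by testing each thread.

The next two lemmas show that the optional threads control the coverage of a component, and that a fixed fraction of them can be omitted together.

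**Lemma 3.1.** A closed walk in C that passes through s and t and traverses every optional thread traverses every edge of C.

**Proof.** Suppose not. Let H be maximal among the proper strongly connected subgraphs of Ĉ that contain the walk. Since Ĉ is strongly connected, some thread e outside H begins at a vertex of H. Follow e by a shortest path back to H, which is empty if e ends in H. Adding e and this path to H gives a larger strongly connected subgraph, which must be Ĉ.

A vertex of Ĉ outside H would now have in-degree and out-degree 1 and be different from s and t. No junction has these properties. Hence H is Ĉ with only the edge e deleted. So e is optional and is missed by the walk, a contradiction. ■

**Lemma 3.2.** If C has c optional threads, there is a set O of at least c/4 threads such that Ĉ − O is strongly connected.

**Proof.** We use Edmonds' theorem [2]: if every nonempty vertex set not containing a root s is entered by at least two edges, there are two edge-disjoint spanning trees directed away from s.

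Double each non-optional edge of Ĉ. A thread that is the only one entering, or the only one leaving, some vertex set is not optional. So every nonempty proper vertex set is now entered by at least two edges and left by at least two edges. Applying the theorem to this graph and to its reverse, we get edge-disjoint spanning trees T₁, T₂ directed away from s, and edge-disjoint spanning trees T′₁, T′₂ directed towards s.

Each of the four graphs T_i ∪ T′_j is spanning and strongly connected. An optional thread has only one copy, so it is absent from at least one of the four. Hence one of them omits at least c/4 optional threads, and these form O. ■

## 4. INFERENCE ALGORITHM.

Lemma 3.1 concerns closed walks. For a walk from s to t, we must also monitor the edges that lie on every path from t back to s. There may be many of these, but two integers suffice to monitor them.

Fix a simple path P in C from t to s, empty if s = t. Let d₁,…,d_q be the edges common to all paths from t to s, in their order along P. The **level** lev(v) of a vertex is the least i ≥ 0 such that v can be reached from t without using d_{i+1},…,d_q.

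**Lemma 4.1.** We have lev(s) = q. The edge d_i leads from level i−1 to level i, and no other edge raises the level.

**Proof.** Let v be a vertex of P preceded on P by exactly d₁,…,d_i. Then lev(v) ≤ i. If lev(v) < i, some walk from t to v avoids d_i. Continuing along P gives a walk from t to s that avoids d_i, which is impossible. So lev(v) = i, which proves the claims about s and d_i. The claim about other edges is immediate from the definition. ■

Define a DFA M(C), which reads the labels of walks in C, as follows.

- Its states are the tuples (v, A, m, h), where v is a vertex, A is a set of optional threads, and 0 ≤ m, h ≤ q.
- Its initial state is (s, ∅, q, q).
- An edge e from v to v′ leads from (v, A, m, h) to (v′, A′, m′, h′). The set A′ is A together with the optional thread whose first edge is e, if there is one. Further, m′ = min(m, lev(v′)). Finally, h′ = m′ if h ≥ 1 and e = d_h, and h′ = h otherwise.
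- A state is accepting if v = t, A contains all optional threads, and h = 0.

**Lemma 4.2.** M(C) accepts exactly the walks from s to t that traverse every edge of C.

**Proof.** After any walk from s, m is the lowest level visited. In particular, none of d₁,…,d_m has been traversed.

We claim that h is the largest index for which d_h has not been traversed, or 0 if there is none. This is true initially, and that index changes only when d_h is traversed. At that moment the walk has climbed from level m to level h. By Lemma 4.1 it has used all of d_{m+1},…,d_h, so the new index is m. This proves the claim.

It follows that M(C) accepts a walk W iff W ends at t and traverses all optional threads and all the d_i. Every walk from s to t that covers C does so.

Conversely, let W be accepted and let e be an edge other than the d_i. Some path from t to s avoids e. By Lemma 3.1, the closed walk formed by W and this path traverses e. Hence W traverses e. ■

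**k-TI algorithm**

**Input:** k ≥ 1 and a positive sample R.

**Output:** an unambiguous automaton M for L_k(R).

**Method**

```
M := the empty automaton;
for each x in R whose test vector has not been met before do
   if |x| < k then M(x) := a path accepting x alone
   else
      compute G(x) and its chain of components C_1,...,C_J;
      M(x) := a path reading pre(x) and ending in the initial
              state of M(C_1), together with M(C_1),...,M(C_J);
      for j := 1 to J-1 do
         join each accepting state of M(C_j) to the initial
         state of M(C_j+1) by the label of their link;
      keep as accepting only the accepting states of M(C_J)
   end if;
   M := the disjoint union of M and M(x)
end for
```

**Example 1.** Let k = 2 and x = 0 1 … (p−1) p (p−1) … 1 0, over the alphabet {0,…,p}. There is one component, with s = t = 0 and q = 0. Its only optional thread goes from p−1 to p and back. So w(x) = 1, and M(x) has size O(p).

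For S ⊆ {1,…,p}, let u_S be obtained from 0 1 … p by replacing each j ∈ S with j (j−1) j. These 2^p strings have different test vectors, and all are prefixes of strings of [x]. The automaton that remembers the test vector of its input therefore has at least 2^p useful states.

**Theorem 4.1.** On a sample R of size n and width w, the k-TI algorithm returns an unambiguous automaton for L_k(R). The automaton has size O(n³2^w) and is built in time n^{O(1)}2^w.

**Proof.** By Lemma 4.2 and the chain structure of G(x), M(x) accepts [x]. It is deterministic because edges leaving a vertex have different labels. Different classes are disjoint, so M is unambiguous.

In each component q ≤ |x|. Each of the O(|x|) vertices and edges of G(x) thus gives rise to O(|x|²2^w) states or transitions, which can be listed directly. Summing over R gives the bounds. ■

The algorithm uses x only through its test vector. Moreover, every class has a member of length polynomial in the size of its vector: in a covering walk, replace each stretch between consecutive first traversals of edges by a shortest path. Hence the polynomial bounds below also hold when the input is the set of test vectors of R, as in the question of [7].

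## 5. SIZE OF THE SMALLEST GRAMMAR AND COMPLEXITY OF THE INFERENCE ALGORITHM.

We now show that large width forces large grammars. It is not enough to do so for a single class, because a union of complicated classes can be simple, as Σ* is. We must show that this simplification requires many classes.

A **free system of order b** for x consists of strings u, v and nonempty strings y₁,…,y_b such that:

(i) u y₁…y_b v ∈ [x];

(ii) two strings of the form u y_{i₁}…y_{i_p} v, with repetitions allowed, lie in the same class iff they use the same set of indices.

Its **length** is |u y₁…y_b v|.

**Lemma 5.1.** If w(x) ≥ 1, then x has a free system of order at least w(x)/4 and length O(|x|²).

**Proof.** Take a component C with w(x) optional threads. Let O = {e₁,…,e_b} be given by Lemma 3.2, and put H = Ĉ − O.

Let y_i be the label of a closed walk at s formed by a simple path in H, the thread e_i, and another simple path in H. Let u be the prefix of x spelled on first reaching s. Let v be the label of a walk from s to t in H that traverses all of H, followed by the part of x read after its last visit to C.

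A string u y_{i₁}…y_{i_p} v is spelled by a walk from pre(x) to suf(x). This walk traverses all edges of G(x) except those of the threads e_i whose indices are not used. This gives (i) and (ii).

Finally, b ≤ |x| and |y_i| ≤ 3|x|. The walk covering H can be formed from its threads and at most |x|+1 connecting simple paths, so the total length is O(|x|²). ■

The next proof uses the inequality of Marica and Schönheim [11]: every finite family 𝒜 of sets satisfies

$$|\{A\setminus B : A,B\in\mathcal A\}|\;\ge\;|\mathcal A|.\tag{5.1}$$

**Lemma 5.2.** Let L be a union of r classes. If some x ∈ L has a free system of order b ≥ 1 and length ℓ, then g(L) = Ω(2^{4b/5}/(rℓ²)).

**Proof.** We may assume b ≥ 9, since smaller values are absorbed in the constant. Put g = g(L). By splitting long productions, we obtain a grammar for L with at most g nonterminals and right-hand sides of length at most 2.

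For each permutation π of {1,…,b}, the string z_π = u y_{π(1)}…y_{π(b)} v is in L. Call u, v and the y_i its pieces. Mark the first symbol of each y_i, and fix a derivation tree of z_π.

Descend from the root, always to a child with the most marks, until a node with at most 2b/3 marks is reached. This node has more than b/3 marks, so it is labelled by a nonterminal. Write z_π = α_π β_π γ_π, where β_π is its yield. The yield begins in one piece and ends in another. Let A_π be the set of indices of the pieces strictly between these two. Then

$$b/3-2<|A_\pi|\le 2b/3.\tag{5.2}$$

The **type** of π consists of the nonterminal and of the first and last positions of β_π, each position being given by the name of its piece and its offset in that piece. There are at most gℓ² types.

If π and σ have the same type, then α_π β_σ γ_π ∈ L. This string is z_π with the pieces indexed by A_π replaced by those indexed by A_σ. It has the form in (ii), and its set of indices is

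$$\{1,\dots,b\}\setminus(A_\pi\setminus A_\sigma).$$

By (ii), different sets A_π∖A_σ give different classes contained in L. The family of the sets A_π of one type therefore has at most r differences. By (5.1) it has at most r members. So there are at most gℓ²r different sets A_π in all.

A given set of a ≥ 1 indices occupies consecutive places in exactly (b−a+1)! a! permutations. Since all b! permutations must be accounted for,

$$g\,\ell^2 r\;\ge\;\frac1{b+1}\,\min_a\binom ba,$$

where a ranges over the sizes allowed by (5.2). Now use $\binom ba\ge 2^{bH(a/b)}/(b+1)$, where H is the binary entropy function. Since H(1/3) = H(2/3) > 0.9, the right-hand side is Ω(2^{4b/5}). ■

Lemmas 5.1 and 5.2 together give the following bound.

**Theorem 5.1.** If a k-TL L has r classes and x ∈ L is nonempty, then

$$g(L)=\Omega\big(2^{w(x)/5}/(r|x|^4)\big).$$

We can now state the main result.

**Theorem 5.2.** Let R have size n and width w, and let g = g(L_k(R)). Then (1.1) holds, and the k-TI algorithm builds an unambiguous automaton for L_k(R) in time polynomial in n and g.

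**Proof.** The upper bound in (1.1) follows from Theorem 4.1. The lower bound is trivial if w = 0. Otherwise apply Theorem 5.1 to a string of R of width w, using r ≤ n and |x| ≤ n. Thus 2^w = O((gn⁵)⁵), and the time bound follows from Theorem 4.1. ■

**Corollary 5.1.** The languages inferred from a family of samples have grammars of polynomial size iff the samples have width O(log n). In that case they are inferred in polynomial time. On the other hand, there are samples consisting of one binary string for which g = 2^{Ω(n)}.

**Proof.** The first two statements follow from Theorem 5.2. For the last, let k ≥ 2 and let x be a de Bruijn string of length 2^k+k−1, which contains every binary string of length k. Then G(x) is the de Bruijn graph. All in-degrees and out-degrees are 2, so its 2^k edges are its threads. The graph has a Hamiltonian cycle, and the 2^{k−1} edges outside that cycle are optional. Hence w = Ω(n). ■

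If a deterministic automaton is required, the optimum can be found exactly.

**Theorem 5.3.** The minimal DFA of L_k(R) can be built in time polynomial in n and its number N of states.

**Proof.** At most n symbols occur in L_k(R), so g = O(nN). By Theorem 5.2, M is built in time polynomial in n and N.

For a string u, let Q_u be the set of states of M reached on reading u. With Q_u as its initial set, M accepts the residual {z : uz ∈ L_k(R)}. It is still unambiguous, since two accepting runs on z would give two accepting runs of M on uz. Equivalence of unambiguous finite automata is decidable in polynomial time [14]. We can therefore test whether two sets Q_u define the same residual.

Start from the initial set of M and explore successors under each symbol, keeping one set for each residual found. There are at most N+1 residuals, counting the empty one. So O(nN²) tests produce the minimal DFA. ■

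**Example 2.** In Theorem 5.2, "unambiguous" cannot be replaced by "deterministic". Take k, x and u_S as in Example 1. For 1 ≤ i ≤ p, obtain x_i by inserting a new symbol # between i and i−1 in the descending half of x. The sample R = {x₁,…,x_p} has width 1, and M has size O(p²).

Let z_i be the part of x_i after the symbol p. The string u_S z_i contains the segment i#, so it is in L₂(R) iff it is in [x_i]. This happens iff i ∉ S. The strings u_S thus have different residuals, and every DFA has at least 2^p − 1 states.

## 6. IDENTIFICATION IN THE LIMIT OF K-TESTABLE LANGUAGES.

The k-TI algorithm can process a positive presentation one example at a time. An intermediate hypothesis may need a much larger grammar than the target does. However, Theorem 5.1 applies to the target itself, and so controls every hypothesis.

**Theorem 6.1.** Let L be a nonempty k-TL over Σ with r classes, and let g = g(L).

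(a) On any positive presentation of L, the k-TI algorithm always holds an automaton for the smallest k-TL containing the data. It produces exactly r hypotheses, the last of which accepts L. Its time per example is polynomial in r, g and the length of the longest example so far.

(b) Suppose an algorithm identifies all k-TL's over Σ from positive data, using context-free grammars. Then on some presentation of L it produces at least r hypotheses, one of which has size at least g.

**Proof.** (a) The hypothesis changes exactly when a class of L is met for the first time. By Theorem 5.1, every nonempty example x satisfies 2^{w(x)} = O((gr|x|⁴)⁵). Theorem 4.1 then bounds the time needed to build M(x).

(b) Order the classes of L, and let L_j be the union of the first j. Any finite sequence of strings of L_j extends to a presentation of L_j. It therefore extends to a finite sequence from L_j after which the algorithm conjectures L_j. Do this for j = 1,…,r in turn, and complete the result to a presentation of L. The conjecture for L_r = L has size at least g. ■

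The number of hypotheses is thus optimal for each target separately. Apart from the lengths of the examples, the update time depends only on two quantities that bound the work of every learner from below.

## 7. PIECEWISE TESTABLE LANGUAGES.

Write u ≤ v if u is a subsequence of v, not necessarily contiguous, and let S_k(v) be the set of subsequences of v of length at most k. In this section x ∼ y means S_k(x) = S_k(y), and [x] denotes the class of x under ∼. A **k-Piecewise Testable** language is a union of these classes. Lemma 5.2 remains valid, since its proof applies to any equivalence relation on strings.

Let λ(u,a) be the least length of a string pa with p ≤ u and pa ≰ u. Let ρ(a,v) be the least length of a string aq with q ≤ v and aq ≰ v. The **attribute** of the displayed symbol in uav is (λ(u,a), ρ(a,v)). We use two known results.

**(F1)** (Simon [13].) If x ∼ y, there is z ∼ x with x ≤ z and y ≤ z.

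**(F2)** (Fleischer and Kufleitner [5, Sections 4–6].) The relation ∼, the attributes, and a shortest member x₀ of [x] are computable in polynomial time. Every member of [x] has some shortest member as a subsequence. Cut x₀ into **blocks** B₁,…,B_d, putting adjacent positions in the same block iff they have the same attribute and its coordinates sum to k+1. Then the symbols of a block are distinct, and the shortest members of [x] are exactly the strings obtained by permuting within blocks. These permutations preserve the attributes.

We also use an elementary observation. Suppose z ≤ uyv and z ≰ uv. Let p be the longest prefix of z with p ≤ u, and q the longest suffix with q ≤ v. Then

$$z=pmq,\qquad m\ne\varepsilon,\qquad m\le y,\qquad pa\not\le u,\qquad a'q\not\le v,\tag{7.1}$$

where a and a′ are the first and last symbols of m.

Let β(x) be the length of the longest block of x₀, or 0 if x is empty.

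**Lemma 7.1.** If β(x) ≥ 2, then x has a free system of order β(x) and length at most |x|.

**Proof.** Write x₀ = uBv, where B is a longest block, with attribute (λ,ρ). Take the symbols of B as the y_i, so that (i) holds. Each symbol a of B can be moved to either end of B. Hence λ(u,a) = λ and ρ(a,v) = ρ, where λ+ρ = k+1.

Let y be a string over the symbols of B. In (7.1), |m| ≥ 2 would give |z| ≥ λ+ρ > k. So S_k(uyv) is the union of S_k(uv) and the sets S_k(uav) for a occurring in y. It thus depends only on the set of symbols of y.

Conversely, for a in B, choose pa and aq attaining λ(u,a) and ρ(a,v). The string paq has length k, and it is a subsequence of uyv iff a occurs in y. This proves (ii). ■

**Lemma 7.2.** A DFA for [x] can be built in time polynomial in |x| and 2^{β(x)}.

**Proof.** We work over the symbols of x. Let U be the set of strings having a shortest member of [x] as a subsequence. By (F2), [x] ⊆ U. A DFA for U waits until it has read every symbol of B₁, then every symbol of B₂, and so on. It has at most d·2^{β(x)}+1 states.

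It remains to build, in polynomial time, a DFA for a set D ⊇ [x] such that S_k(z) ⊆ S_k(x) for all z ∈ D. We will then have [x] = U ∩ D.

First we prove a replacement rule:

$$uyv\sim uv\ \text{ and }\ S_2(y')\subseteq S_2(y)\quad\Longrightarrow\quad uy'v\sim uv.\tag{7.2}$$

If the conclusion fails, take z ≤ uy′v with z ≰ uv and |z| ≤ k, and factor it as in (7.1). Obtain m′ from m by deleting all positions except the first and last. Then m′ ≤ y, so pm′q ∈ S_k(uyv). But pm′q ≰ uv, because pa ≰ u and a′q ≰ v. This contradicts uyv ∼ uv.

Let x = a₁…a_l. Maintain a string x* = y₀a₁y₁…a_l y_l in [x], with all y_j initially empty. As long as one or two symbols can be inserted in some y_j so that S₂(y_j) grows and x* stays in [x], insert them. There are polynomially many steps, each with polynomially many candidates. On termination, put

$$D_j=\{y:S_2(y)\subseteq S_2(y_j)\},\qquad D=D_0\{\varepsilon,a_1\}D_1\cdots\{\varepsilon,a_l\}D_l .$$

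Replace the y_j in x* by arbitrary members of the D_j, one at a time. At each step, erasing y_j leaves a string between x and the current string in the order ≤, hence a member of [x]. So (7.2) applies and the class is preserved. Erasing symbols a_j creates no subsequences. Therefore S_k(z) ⊆ S_k(x) for all z ∈ D.

Now let x′ ∈ [x]. By (F1), some z ∈ [x] has both x′ and x* as subsequences. Write z = y′₀a₁y′₁…a_l y′_l with y_j ≤ y′_j. Suppose some S₂(y′_j) is larger than S₂(y_j). Adding at most two positions of y′_j to y_j would then enlarge S₂(y_j) and give a string between x* and z, hence in [x]. This contradicts termination. So z ∈ D, and x′ ∈ D because D is closed under subsequences.

Finally, aa′ ≤ y_j iff the first occurrence of a in y_j precedes the last occurrence of a′. A DFA for D_j therefore rejects symbols absent from y_j, and otherwise remembers only the largest first-occurrence position among the symbols read. It has |y_j|+1 states.

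All factors of D are closed under subsequences, so D can be recognized greedily. Stay in the current factor as long as possible, then pass to the first later factor that admits the current symbol. By induction, the greedy cut points are never earlier than those of any valid factorization. The resulting DFA has at most as many states as the DFA's of the factors together. ■

**Theorem 7.1.** Let L be the smallest k-Piecewise Testable language containing a sample of size n. An unambiguous automaton for L can be built in time polynomial in n and g(L). The minimal DFA of L can be built in time polynomial in n and its own size. Theorem 6.1 also holds for this family.

**Proof.** Take the disjoint union of the automata of Lemma 7.2, one for each class met in the sample. Let L′ be any union of r classes, and let x ∈ L′. By Lemmas 5.2 and 7.1, 2^{β(x)} is bounded by a polynomial in |x|, r and g(L′). With this bound in place of Theorem 5.1, the proofs of the time bound of Theorem 5.2 and of Theorems 5.3 and 6.1 apply unchanged. ■

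## 8. RELATED WORKS.

As reported in [7], Yokomori [17] obtained the test vectors of a sample in linear time. The string extension learners of Heinz [9] likewise use finite sets of observed features as hypotheses. Ruiz and García [12] gave an algorithm identifying the k-Piecewise Testable languages, and García and Ruiz [6] treated both that family and the k-TL's. For fixed k and alphabet these families are finite, so a polynomial bound in the data may hide a very large constant. To our knowledge, no earlier result bounds the cost of inference, uniformly in k and the alphabet, in terms of the smallest grammar or automaton of the language inferred.

Kim, Han, Ko and Salomaa [10] construct a DFA for a single class of Simon's congruence and give lower bounds on its number of states. Lemma 7.2 overlaps with their construction. What Section 7 adds is a comparison with all context-free grammars, valid for every string and for unions of classes.

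Several tools used here are classical. The description of segment sets by covering walks appears, for instance, in Tan and Shallit [15]. Pairs of spanning trees that share only unavoidable edges go back to Edmonds [2] and Tarjan [16]. The choice of a balanced subtree and the count of permutations in Lemma 5.2 follow the grammar lower bound for the language of all permutations by Ellul, Krawetz, Shallit and Wang [3], generalized by Filmus [4]. The additional step is the use of (5.1), which makes the bound survive the addition of arbitrary further classes at a cost of only a factor r.

## 9. CONCLUDING REMARKS.

The question of [7] has a negative answer if efficiency is measured against the sample alone, even for context-free grammars over two letters. The size of the output is the only obstacle: whenever a small grammar or automaton exists, one can be found efficiently. We have not tried to optimize the exponents in (1.1).

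Theorem 5.2 does not extend to Locally Threshold Testable languages. Suppose test vectors record whether each segment occurs zero times, once, or more than once. Let k = 2 and

x = 0 0 1 1 … (p−1) (p−1) p (p−1) … 1 0.

Each segment occurs once. The class of x consists of the 2^p strings in which each j < p is doubled either on the way up or on the way down. It has the grammar X_j → j j X_{j+1} j | j X_{j+1} j j for j < p, with X_p → p, which has size O(p). Yet accepting runs of a finite automaton on these strings must reach 2^p different states after the symbol p, since halves of different strings cannot be combined.

We leave open whether a *grammar* polynomially close to the smallest can be inferred for threshold classes, and whether Theorem 5.2 extends to the congruences defining dot-depth one.
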